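# An exact solution method for the joint replenishment problem with minimum order quantities and no charge for empty replenishments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider periodic policies for $M$ items with constant demand, minimum order quantities, and a joint ordering cost that is paid only for non-empty orders. Porras and Dekker described the cost of their policies as the basic cycle time tends to zero, when the ratios of the minimum cycles are all irrational or all rational. We determine every limit point for arbitrary data, which also corrects their lower limit. We then prove that an optimal policy exists, and bound its basic cycle time from below with the best possible exponent. For rational data this leads to an exact algorithm whose running time is $\rho^{O(M)}$ times a polynomial in the input length. Here $\rho\ge M$ measures how much the items differ and does not involve the ordering cost. Computing the optimal cost is #P-hard even when $\rho\le 2M$. For unrestricted $\rho$, the problem with three items is NP-hard under randomised reductions.

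*Keywords:* Inventory; Joint replenishment; Minimum order quantities; Correction factor; Diophantine approximation

## 1. Introduction

A buyer who imports several products from one supplier typically pays a fixed amount per shipment and must respect a minimum order quantity (MOQ) for each product. The usual policies for this joint replenishment problem (JRP) order item $j$ every $k_jT$ time units, where $k_j$ is an integer. If the fixed cost is charged at every multiple of $T$, an optimal policy can be found by searching $T$ between two bounds [3, 15]. If it is charged only when something is ordered, as proposed by Dagpunar [2], the cost can stay bounded as $T\to0$. It is then unclear where a search may stop, or whether a best policy exists.

Porras and Dekker [8] studied this difficulty for the JRP with MOQ. Their Theorems 1 and 2 describe the cost as $T\to0$ when every $k_j$ is as small as the MOQ allows. They use this analysis to choose a cut-off for $T$, but do not prove that the optimum lies above it. Muriel, Chugh and Prokle [7] treat MOQs with a different class of policies.

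Most later work on the correction for empty orders has item set-up costs in place of MOQs. For that model Porras and Dekker [9] gave a search method, and Schulz and Telha [10] and Segev [12] gave approximation schemes. Tuisov and Yedidsion [13], extending [1], proved strong NP-hardness for an unbounded number of items. With integer cycle times, two items are already as hard as factoring [11]. For the model of [8] we know of no earlier proved lower bound on the optimal $T$, and no exact method with a proved running time.

We strengthen the theorems of [8] as follows. The quantities $\bar a$, $\kappa$ and $\rho$ are defined in Section 2.

- Theorem 1 gives all limit points as $T\to0$, with no assumption on the ratios of the data.
- Theorem 2 shows that the optimum is attained. Unless a common cycle is trivially optimal ($\kappa\le1$), every optimal policy in lowest terms has $T\ge\bar a\,(8M^2\kappa)^{-(M-1)}$. By Theorem 3 the exponent of $\kappa$ cannot be improved.
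- Theorem 4 finds all optimal policies for rational data among at most $(513M^6\rho^2)^{M-1}$ candidates, whatever the ordering cost.
- Theorem 5 shows that the problem remains hard if only $\rho/M$ is bounded, or if only $M$ is bounded.

Describing a policy by a tree of pairwise alignments is an idea of Segev [12], who uses it to approximate the optimum. What is new here is that an exact optimum has such a tree, and that each edge has few possible labels.

Section 2 states the model, Section 3 contains the bounds, the algorithm and the hardness results, and Section 4 concludes.

## 2. The model

There are $M\ge2$ items. Every non-empty order costs $A$, and there are no item set-up costs. All data are positive. We use the following notation.

- $D_j$, $h_j$, $MOQ_j$: demand rate, unit holding cost and minimum order quantity of item $j$
- $a_j=MOQ_j/D_j$: minimum cycle of item $j$, with $\bar a=\max_j a_j$
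- $H_j=h_jD_j/2$, with $H=\sum_jH_j$
- $\Delta(\mathbf k)$: fraction of the positive integers that are divisible by at least one $k_j$

The problem of [8] is to minimise

$$TC^{(c)}(T,\mathbf k)=\frac{A\Delta(\mathbf k)}{T}+T\sum_jH_jk_j$$

over $T>0$ and positive integers $k_j$ with $k_jT\ge a_j$. Our bounds use two dimensionless numbers,

$$\kappa=\frac{H\bar a^2}{A},\qquad \rho=\frac{H\bar a^2}{\min_jH_ja_j^2}.$$

We always have $\rho\ge M$. If the $a_j$ lie within a factor $R$ of one another, and so do the $H_j$, then $\rho\le MR^3$.

It is convenient to let item $j$ be ordered at the multiples of an arbitrary real number $t_j>0$. For positive reals, lcm denotes the least positive number that is an integer multiple of each. It is $\infty$ if there is none, and $1/\infty=0$. By inclusion-exclusion, the number of ordering moments per unit time is

$$J(t)=\sum_{\emptyset\ne S\subseteq\{1,\dots,M\}}\frac{(-1)^{|S|+1}}{\operatorname{lcm}(t_j:j\in S)}.\tag{1}$$

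Thus $J(\mu t)=J(t)/\mu$ and $J(T\mathbf k)=\Delta(\mathbf k)/T$. With $W(t)=\sum_jH_jt_j$, we study

$$\text{(P)}\qquad \min\ F(t)=AJ(t)+W(t)\quad\text{s.t. } t_j\ge a_j\ \text{ for all } j.$$

Theorem 2 will show that (P) has the same optimal policies as the original problem.

For a set $B$ of items, $J(t_B)$, $W(t_B)$ and $F(t_B)$ refer to those items alone. Given a partition $\mathcal P$ of the items into blocks, a pair of items is *split* if its members lie in different blocks. Let $L(\mathcal P,t)$ be the minimum of $\operatorname{lcm}(t_i,t_j)$ over the split pairs.

**Proposition 1.** If $\mathcal P$ has at least two blocks and $L=L(\mathcal P,t)$, then

$$\frac1L\le\sum_{B\in\mathcal P}J(t_B)-J(t)\le\sum_{\{i,j\}\text{ split}}\frac1{\operatorname{lcm}(t_i,t_j)}\le\frac{M^2}{2L}.$$

*Proof.* A moment at which exactly $b\ge1$ blocks order is counted $b-1$ times in the difference. This count is at least one at every common multiple of a split pair. It is at most the number of split pairs that order at that moment. □

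## 3. Solution method for the JRP with MOQ and correction factor

### 3.1 The cost for small $T$

As in [8], let $k_j(T)=\lceil a_j/T\rceil$ and $TC^{(c)}(T)=TC^{(c)}(T,\mathbf k(T))$. Let $\mathcal P(T)$ be the partition of the items according to the value of $k_j(T)/a_j$.

**Lemma 1.** Let $t^n\to t$, where all vectors are positive. Suppose that the partition $\mathcal P$ of the items according to the value of $t^n_j/t_j$ is the same for all $n$. Then

$$J(t^n)\to\sum_{B\in\mathcal P}J(t_B)\ge J(t).$$

Consequently $J$ is lower semicontinuous.

*Proof.* On each block, $t^n_B$ is a multiple of $t_B$ by a factor tending to one, so $J(t^n_B)\to J(t_B)$.

For a split pair, $t^n_i/t^n_j$ tends to $t_i/t_j$ and never equals it. If $\operatorname{lcm}(t^n_i,t^n_j)$ were bounded along a subsequence, this ratio would take only finitely many values there, which is impossible. So these lcm's tend to infinity, and Proposition 1 gives the claim. Finally, every convergent sequence splits into finitely many subsequences with a constant partition. □

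**Theorem 1.** For arbitrary positive data, the set of limit points of $TC^{(c)}(T)$ as $T\to0$ is the finite set

$$\Big\{W(a)+A\sum_{B\in\mathcal P(T')}J(a_B)\ :\ T'>0\Big\}.$$

Moreover,

$$\liminf_{T\to0}TC^{(c)}(T)=W(a)+AJ(a),\qquad \limsup_{T\to0}TC^{(c)}(T)=W(a)+A\sum_{\alpha}\frac1\alpha,$$

where $\alpha$ runs over the distinct values among $a_1,\dots,a_M$. The limit exists if and only if no two distinct values have a rational ratio.

*Proof.* We have $T\mathbf k(T)\to a$. By Lemma 1, the first claim follows once we show that each partition $\mathcal P(T')$ recurs for arbitrarily small $T$. Note that two items with an irrational ratio $a_i/a_j$ are split by every $\mathcal P(T)$.

Take $x$ slightly below $1/T'$, so that $\lceil a_jx\rceil=k_j(T')$ and no $a_jx$ is an integer. By Dirichlet's theorem on simultaneous approximation [4], for each $\varepsilon>0$ there are arbitrarily large $s$ and positive integers $n_j$ with $|a_js-n_j|<\varepsilon$ for all $j$. For small $\varepsilon$ we have

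$$\lceil a_j(x+s)\rceil=k_j(T')+n_j.$$

If $a_i/a_j=u/v$ with positive integers $u,v$, then $|vn_i-un_j|<(u+v)\varepsilon<1$, and so $n_i/a_i=n_j/a_j$. Hence $\mathcal P(1/(x+s))=\mathcal P(T')$.

Refining a partition cannot decrease $\sum_BJ(a_B)$. Items with equal $a_j$ are never split, and for $T'\ge\bar a$ all other pairs are split. This gives the upper limit.

For the lower limit take $1/T'=s-\varepsilon/\min_ja_j$ with $\varepsilon$ small. Then $k_j(T')=n_j$, so only pairs with an irrational ratio are split. Proposition 1 gives $\sum_BJ(a_B)=J(a)$, the least possible value. The last claim follows by applying Proposition 1 to the partition by the value of $a_j$. □

**Remark 1.** Theorem 1 of [8] is the case in which all ratios are irrational. For rational ratios, the lower limit stated in Theorem 2 of [8] keeps only the terms of (1) with $|S|\le2$. That expression counts a moment shared by $b$ items $b-\binom b2$ times, so it is too small whenever there are at least three distinct values. For $a=(2,3,5)$ it gives $21/30$, whereas $J(a)=22/30$.

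### 3.2 Numerical example

The real case in [8] has eight items, with $A=950$, $h_j=0.325$ per year and $MOQ_j=10\,000$. Thus $W(a)=13\,000$ euros per year. The distinct weekly demands are 352, 388, 323, 195, 408 and 489, with sum 2155.

Under $t=a$, item $j$ is ordered $D_j$ times in 10 000 weeks. In the order listed, the six demands contribute

$$352+384+322+194+382+486=2120$$

distinct ordering moments. With 52 weeks per year, Theorem 1 gives a lower limit of 23 472.8 euros and an upper limit of 23 645.7 euros. The values reported in [8] are 23 354 and 23 645.

### 3.3 Bounds on $T$

**Lemma 2.** Problem (P) has an optimal solution. If $\kappa\le1$, the only one is $t_j=\sqrt{A/H}$ for all $j$. If $\kappa>1$, every optimal $t$ satisfies, with $u=\min_jt_j$,

$$u\le\bar a,\qquad \frac Au\le W(t)\le H\bar a,\qquad t_j<2\bar a\ \text{ for all } j.$$

*Proof.* By Lemma 1, $F$ is lower semicontinuous. It therefore attains its minimum on the compact set $\{t\ge a: W(t)\le F(a)\}$, and this is the minimum of (P).

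Every feasible $t$ has $F(t)\ge A/u+Hu$, with equality only if all $t_j=u$. If $\kappa\le1$, the minimiser $\sqrt{A/H}$ of the right-hand side is at least $\bar a$. This settles the first case.

If $\kappa>1$, the right-hand side is strictly increasing for $u\ge\bar a$. Comparison with the common cycle $\bar a$ gives $u\le\bar a$ and

$$W(t)\le A/\bar a+H\bar a-A/u\le H\bar a.$$

The function $F(\mu t)=AJ(t)/\mu+\mu W(t)$ is minimised over $\mu\ge1$ at $\mu=1$, so $W(t)\ge AJ(t)\ge A/u$.

Finally, suppose $t_j\ge2\bar a$. Replacing $t_j$ by $u\lceil a_j/u\rceil<2\bar a$ creates no new ordering moment and lowers $W$, a contradiction. □

From now on let $K=8M^2\kappa$. The next lemma says that an optimal policy cannot be divided into groups that rarely order together.

**Lemma 3.** Let $\kappa>1$, let $t$ be optimal, and let $u=\min_jt_j$. Then $L(\mathcal P,t)\le Ku$ for every partition $\mathcal P$ with at least two blocks.

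*Proof.* Choose $i$ with $t_i=u$, and choose $j$ in another block. Write $W=W(t)$ and $Q=3Wu/A$, so that $Q\ge3$ by Lemma 2. By Dirichlet's theorem [4] there are integers $p$ and $1\le q\le Q$ with $|qt_j/u-p|\le1/Q$. Here $p\ge1$, because $qt_j/u\ge1$.

Let $\ell_-\le\ell_+$ be the two numbers $pt_i$ and $qt_j$. Then

$$\ell_+-\ell_-\le\frac uQ=\frac A{3W}\le\frac u3\le\frac{\ell_-}3.$$

Lemma 2 now gives $\ell_+\le\frac43qt_j\le\frac83Q\bar a\le8\kappa u$.

Multiply all cycles in the block from which $\ell_-$ comes by $\ell_+/\ell_-$, and call the result $t'$. It is feasible, and $\sum_BJ(t'_B)\le\sum_BJ(t_B)$. The holding cost rises by at most

$$W\,\frac{\ell_+-\ell_-}{\ell_-}\le\frac A{3\ell_-}\le\frac{4A}{9\ell_+}.$$

Also $\ell_+$ is a common multiple of $t'_i$ and $t'_j$, so $L(\mathcal P,t')\le\ell_+$. Applying Proposition 1 to both $t$ and $t'$ gives

$$0\le F(t')-F(t)\le\frac{AM^2}{2L(\mathcal P,t)}-\frac A{\ell_+}+\frac{4A}{9\ell_+}.$$

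Hence $L(\mathcal P,t)\le\frac9{10}M^2\ell_+\le Ku$. □

**Theorem 2.** For arbitrary positive data, the minimum of $TC^{(c)}(T,\mathbf k)$ is attained, and its minimisers give exactly the optimal solutions of (P). If $\kappa>1$, every optimal $t$ has the following properties.

(i) There is a spanning tree on the items in which each edge $e=\{i,j\}$ carries coprime positive integers $p_e,q_e\le K$ with $p_et_i=q_et_j$.

(ii) We can write $t=T\mathbf k$ with $\gcd(k_1,\dots,k_M)=1$, and then

$$\frac{\bar a}{(8M^2\kappa)^{M-1}}\le T\le\bar a,\qquad k_j\le(8M^2\kappa)^{M-1}.$$

*Proof.* The case $\kappa\le1$ is covered by Lemma 2, so let $\kappa>1$ and let $t$ be optimal for (P).

Start with the partition into single items. Choose a split pair attaining $L=L(\mathcal P,t)$, and write $L=pt_i=qt_j$. The integers $p,q$ are coprime, and they are at most $L/u\le K$ by Lemma 3. Record this edge and merge the two blocks. After $M-1$ merges we have (i).

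Root the tree at an item $r$ with the largest cycle, and name the labels so that $q_e$ belongs to the child. Each $t_j$ equals $t_r\prod p_e/q_e$, where the product runs along the path from $r$ to $j$. So every $t_j$ is an integer multiple of $t_r/\prod_eq_e$, with the product now over all edges.

The largest number $T$ of which all $t_j$ are integer multiples therefore satisfies $t_r/K^{M-1}\le T\le u$. Since $u\le\bar a\le t_r$ and $k_j\le t_r/T$, this proves (ii). The first assertion follows, because (P) is a relaxation of the original problem. □

The upper bound on $T$ is the one in [8]. The lower bound needs no assumption on the arithmetic of the $a_j$.

### 3.4 Motivation for the algorithm

Theorem 2 makes the search finite. We show next that its range for $T$ really is long, and then that the tree can be found without scanning that range.

Given a feasible $t$ and a partition $\mathcal P$, define the *reduction* $\tau$ of $t$ by

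$$\tau_B=t_B/\mu_B,\qquad \mu_B=\min_{j\in B}t_j/a_j\ge1.$$

Each block is scaled down until one of its items reaches its MOQ. The reduction depends only on the ratios of the cycles within blocks.

**Lemma 4.** Suppose $\kappa\ge2\rho$, that is, $2A\le H_ja_j^2$ for all $j$. Let $t$ be optimal, let $\mathcal P$ have at least two blocks, let $\tau$ be the reduction, and put $L=L(\mathcal P,t)$. Then for every item $j$,

$$0\le\frac{t_j}{\tau_j}-1\le\frac{M^2A}{H_j\tau_jL}.\tag{2}$$

If $L=pt_i=qt_j$ and $\tau_i\le\tau_j$, then

$$\Big|p\frac{\tau_i}{\tau_j}-q\Big|\le\frac{M^2\rho}\kappa.\tag{3}$$

*Proof.* The assumption gives $AJ(\tau_B)\le\sum_{j\in B}A/\tau_j\le W(\tau_B)/2$. Therefore

$$F(t_B)-F(\tau_B)=(\mu_B-1)\big(W(\tau_B)-AJ(\tau_B)/\mu_B\big)\ge(\mu_B-1)W(\tau_B)/2.$$

By Proposition 1 and the optimality of $t$,

$$\sum_BF(t_B)-\frac{AM^2}{2L}\le F(t)\le F(\tau)\le\sum_BF(\tau_B).$$

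Hence $\sum_B(\mu_B-1)W(\tau_B)\le M^2A/L$, which implies (2).

By (2),

$$0\le L-p\tau_i=L\Big(1-\frac{\tau_i}{t_i}\Big)\le\frac{M^2A}{H_i\tau_i}\le\frac{M^2\rho}\kappa\,\tau_i.$$

The same holds for $L-q\tau_j$, with $\tau_j$ on the right. Subtracting and dividing by $\tau_j$ gives (3). □

**Theorem 3.** For every $M\ge2$ and $\varepsilon>0$ there is a constant $C$ with the following property. Let all $H_j=1$ and $0<A\le1/2$. Then for all $a\in[1,2]^M$ outside a set of measure at most $\varepsilon$, every optimal $(T,\mathbf k)$ has

$$T\le C\,\bar a\,\kappa^{-(M-1)}.$$

*Proof.* Here $2\rho\le\kappa\le4M/A$, so $K\le K_0:=32M^3/A$. An optimal $t$ lies in $[1,4]^M$ by Lemma 2. Let $L_1$ be the least of the numbers $\operatorname{lcm}(t_i,t_j)$, $i\ne j$. For the partition into single items, (2) reads

$$0\le t_j-a_j\le M^2A/L_1.\tag{4}$$

We discard two sets of vectors $a$, which depend on a real number $\delta>0$ and a positive integer $G$.

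The set $E_1$ consists of those $a$ with $|pa_i-qa_j|\le M^2A$ for some $i\ne j$ and some integers $1\le q\le p\le\delta/A$. Each choice of $i,j,p,q$ contributes measure at most $2M^2A/p$. So $E_1$ has measure at most $2M^4\delta$.

If $L_1=pt_i=qt_j\le\delta/A$, then $p,q\le L_1$, and (4) shows that $a\in E_1$. Outside $E_1$ we therefore have $L_1>\delta/A$. It follows that all labels of the tree in Theorem 2 exceed $\delta/(4A)$. By (4), the ratios $\gamma_j=t_j/t_1$ also satisfy

$$|a_j-\gamma_ja_1|\le4M^2A^2/\delta\qquad(j=2,\dots,M).\tag{5}$$

A labelled tree determines the $\gamma_j$, and (5) then confines $a$ to a set of measure at most $(8M^2A^2/\delta)^{M-1}$. Let $E_2$ be the union of these sets over all trees with labels at most $K_0$ in which two of the $2M-2$ labels have a common divisor larger than $G$. The number of such labelled trees is at most

$$M^{M-2}\cdot2M^2K_0^{2M-2}\sum_{g>G}g^{-2}\le2M^MK_0^{2M-2}/G.$$

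The powers of $A$ cancel, so $E_2$ has measure at most $C_M\delta^{1-M}/G$, where $C_M$ depends only on $M$. Choose first $\delta$ and then $G$, independently of $A$, so that $E_1\cup E_2$ has measure at most $\varepsilon$.

Let $a\notin E_1\cup E_2$, and let $t=T\mathbf k$ be optimal. Root its tree at item 1, with $q_e$ belonging to the child, and put $P=\prod_ep_e$. Multiplying the edge relations along a path from the root shows that each $q_e$ divides $k_1P$. So $q'_e=q_e/\gcd(q_e,P)$ divides $k_1$, and $q'_e\ge q_e/G^{M-1}$. Any two of the $q'_e$ have greatest common divisor at most $G$. Thus

$$k_1\ge\operatorname{lcm}_e(q'_e)\ge G^{-\binom{M-1}2}\prod_eq'_e\ge G^{-2M^2}\Big(\frac\delta{4A}\Big)^{M-1}.$$

The result follows from $T\le4/k_1$, $A\le4M/\kappa$ and $\bar a\ge1$. □

On these instances, a scan of the jumps of $\mathbf k(T)$ downwards from $\bar a$ needs $\Omega(\kappa^{M-1})$ steps to reach the optimal $T$. In contrast, Lemma 3 and (3) confine the next edge label $(p,q)$ to a strip with length proportional to $\kappa$ and width proportional to $1/\kappa$. The area of that strip does not depend on $A$.

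**Lemma 5.** Let $\alpha,\eta>0$ and $K\ge1$ be rational. There are at most $4K\eta+1$ coprime pairs $(p,q)$ with $1\le p\le K$ and $|p\alpha-q|\le\eta$. They can be listed in time $(K\eta+1)^2$ times a polynomial in the input length.

*Proof.* The parallelogram $0\le p\le K$, $|p\alpha-q|\le\eta$ contains the origin and has area $2K\eta$. Take $n$ integer points in it with $p\ge1$ and distinct slopes $q/p$, and order them by slope. Consecutive points span $n-1$ triangles with the origin. These have disjoint interiors and area at least $1/2$ each, so $n\le4K\eta+1$.

To list the pairs, let $q_0/p_0$ be the last continued fraction convergent of $\alpha$ with $p_0\le K$. Then $|p_0\alpha-q_0|\le1/K$ [4]. For an integer point of the parallelogram, the integer

$$d=pq_0-qp_0=p(q_0-p_0\alpha)+p_0(p\alpha-q)$$

satisfies $|d|\le1+K\eta$. For $d=0$, the only possible coprime pair is $(p_0,q_0)$. For each $d\ne0$, the admissible integer points form an arithmetic progression, whose ends are found with Euclid's algorithm. They have distinct slopes, so there are at most $4K\eta+1$ of them to test. □

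### 3.5 Global optimisation algorithm

The algorithm builds a search tree whose nodes are pairs $(\mathcal P,\tau)$.

*Step 0.* If $\kappa\le1$, return $T=\sqrt{A/H}$ and $\mathbf k=(1,\dots,1)$. Otherwise put $K=8M^2\kappa$ and

$$\eta=\begin{cases}M^2\rho/\kappa&\text{if }\kappa\ge2\rho,\\ K&\text{otherwise.}\end{cases}$$

The root consists of the partition into single items and $\tau=a$.

*Step 1.* At a node with at least two blocks, consider each split pair, named so that $\tau_i\le\tau_j$. List the coprime positive pairs $p,q\le K$ with $|p\tau_i/\tau_j-q|\le\eta$. For each of them create a child as follows. Scale up the block belonging to the smaller of $p\tau_i$ and $q\tau_j$ until the two numbers are equal, and merge the two blocks.

*Step 2.* At a node with one block, form the candidate

$$t=\tau\cdot\max\Big\{1,\sqrt{AJ(\tau)/W(\tau)}\Big\}.$$

Return the cheapest candidates, written as $T\mathbf k$.

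**Theorem 4.** For positive rational data, the algorithm returns all optimal policies. It forms at most $(513M^6\rho^2)^{M-1}$ candidates, and its running time is $\rho^{O(M)}$ times a polynomial in the binary input length.

*Proof.* By Lemma 2 we may assume $\kappa>1$. Let $t$ be optimal. We claim that at every depth there is a node $(\mathcal P,\tau)$ in which $\tau$ is the reduction of $t$.

This holds at the root. Given such a node, take a split pair with $L(\mathcal P,t)=pt_i=qt_j$ and $\tau_i\le\tau_j$. Lemma 3 gives $p,q\le K$. The inequality in Step 1 follows from (3) if $\kappa\ge2\rho$, and is automatic otherwise. In the corresponding child, the merged block has the same ratios as in $t$. It is feasible, and its unscaled part still contains an item at its MOQ. So the child carries the reduction of $t$, which proves the claim.

At depth $M-1$ we obtain a vector $\tau$ proportional to $t$. Step 2 computes the unique minimiser of $F(\mu\tau)$ over $\mu\ge1$, which is $t$. All candidates are feasible, so the output is correct.

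If $\kappa\ge2\rho$, then $K\eta=8M^4\rho$. Otherwise $K\eta=K^2\le256M^4\rho^2$. By Lemma 5, a node has at most $\frac12M^2(4K\eta+1)\le513M^6\rho^2$ children.

Each $\tau_j$ is some $a_l$ times at most $M-1$ ratios of integers bounded by $K$, so it has polynomial length. Formula (1) has fewer than $2^M$ terms. The cost of a candidate is rational or the square root of a rational, so costs can be compared exactly by squaring. Since $\rho\ge M\ge2$, the time bound follows. □

For the instances of Theorem 3 we have $\rho\le4M$. There the number of candidates is bounded in terms of $M$ alone, while the length of a scan grows without bound as $A\to0$.

### 3.6 Limits on exact methods

We first show that large holding costs force items to their MOQ. Part (i) adapts the argument on common scaling factors in [13].

**Lemma 6.** Let $A=1$, and let all $a_j\ge1$ be rational with common denominator $\nu$.

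(i) If all $H_j>M^2\nu$, then $a$ is the only optimal solution.

(ii) If $M=3$ and $H_1,H_2\ge10\nu\operatorname{lcm}(a_1,a_2)$, then every optimal solution has $t_1=a_1$ and $t_2=a_2$.

*Proof.* Let $t$ be feasible and put $\lambda_j=t_j/a_j$. Suppose $\lambda_i\ne\lambda_j$ and $\operatorname{lcm}(t_i,t_j)=L=pt_i=qt_j$. Then $pa_i-qa_j=L(1/\lambda_i-1/\lambda_j)$ is a nonzero multiple of $1/\nu$. Hence

$$1/\operatorname{lcm}(t_i,t_j)\le\nu|\lambda_i-\lambda_j|\quad\text{whenever }\lambda_i\ne\lambda_j.\tag{6}$$

Suppose all $\lambda_j\le1+\delta$, and partition the items by the value of $\lambda_j$. Proposition 1, (6) and $J(a)\le M$ give

$$J(t)\ge\frac{J(a)}{1+\delta}-\binom M2\nu\delta\ge J(a)-M^2\nu\delta.\tag{7}$$

Taking $\delta=\max_j\lambda_j-1$ proves (i).

For (ii), put $\ell=\operatorname{lcm}(a_1,a_2)$ and suppose that $\delta=\max\{\lambda_1,\lambda_2\}-1>0$. It suffices to find a feasible $t'=(a_1,a_2,y)$ with $y\le t_3$ and $J(t')-J(t)\le9\nu\ell\delta$, because $W$ then falls by at least $10\nu\ell\delta$.

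If $\lambda_3\le1+\delta$, take $t'=a$ and use (7). If $\lambda_3>1+\delta$ and $\lambda_1=\lambda_2$, take $t'=t/\lambda_1$, which raises $J$ by at most $3\delta$.

In the remaining case, (6) gives

$$\frac1{\nu\delta}\le\operatorname{lcm}(t_1,t_2)\le\frac{\operatorname{lcm}(t_1,t_3)\operatorname{lcm}(t_2,t_3)}{t_3}.$$

Since $t_3\ge1$, we may assume by symmetry that $1/\operatorname{lcm}(t_1,t_3)\le\sqrt{\nu\delta}$. Take $y=t_3/\lambda_2\ge a_3$. By Proposition 1,

$$J(t')\le\frac1{a_1}+\lambda_2J(t_2,t_3)-\frac1\ell,\qquad J(t)\ge\frac1{t_1}+J(t_2,t_3)-\nu\delta-\sqrt{\nu\delta}.$$

As $\sqrt{\nu\delta}\le1/\ell+\nu\ell\delta/4$, the difference is at most $3\delta+\nu\delta+\nu\ell\delta/4\le9\nu\ell\delta$. □

**Remark 2.** A search restricted to the vectors $\mathbf k(T)$, as in Section 3.8 of [8], can miss the optimum whatever cut-off is used. Take $A=1$, $a=(2,3,5)$ and $(H_1,H_2,H_3)=(60,60,1/25)$. Lemma 6 gives $t_1=2$ and $t_2=3$.

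For $5\le t_3<6$, the fractions $f_1,f_2$ of the orders of item 3 that are shared with items 1 and 2 are each at most $1/2$. A fraction of at least $(1-f_1)(1-f_2)\ge1/4$ is shared with neither. This costs more than $1/24$, while the saving in holding cost relative to $t_3=6$ is at most $1/25$. So the only optimum is $(2,3,6)$. Any basic cycle for it has $T\le1$, and then $T\lceil5/T\rceil<6$.

Schulz and Telha [11] encode divisors of an integer in replenishment problems with integer cycle times. In the next lemma the cycles are real, and the integers come from the ratios $(q+1)/q$.

**Lemma 7.** Let $1\le b\le N$ be integers, let $Q=1000N^2$, and let $r$ be a prime with $\beta:=4r/Q^2\in[5/4,3/2]$. Take

$$A=1,\qquad a=\Big(1,\ \frac rN,\ 1+\frac1{Q-b}\Big),\qquad H_1=H_2=10N(Q-b)r,\qquad H_3=2.$$

Suppose $N$ has a divisor in $[b,2b)$, and let $d$ be the least one. Then the only optimal solution is $(1,\ r/N,\ 1+1/(Q-d))$.

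*Proof.* By Lemma 6, $t_1=1$ and $t_2=r/N$. Up to an additive constant, the cost of $t_3=y$ is

$$\phi(y)=2y+\frac1y-3-\frac1{\operatorname{lcm}(1,y)}-E(y),\qquad E(y)=\frac1{\operatorname{lcm}(t_2,y)}-\frac1{\operatorname{lcm}(1,t_2,y)}.$$

Here $0\le E(y)\le N/r$.

Let $y=1+1/q$ with an integer $q=Q-x\ge1$ and $x\ge b$. Put $g=\gcd(q,N)=\gcd(x,N)$. Since $r$ is a prime larger than $Q$, the three lcm's above are $q+1$, $r(q+1)/g$ and $r(q+1)$. So

$$\phi(y)=\frac1{q+1}\Big(\frac2q-\frac{g-1}r\Big).\tag{8}$$

In particular $\phi(a_3)\le3/Q^2$.

Any feasible $y$ not of this form has $1/\operatorname{lcm}(1,y)\le(y-1)/(2y)$. It therefore has

$$\phi(y)\ge\frac{y-1}2-\frac Nr\ge\frac1{4Q}>\phi(a_3).$$

It remains to minimise (8). Direct calculation gives

$$Qr\Big(\phi(y)-\frac2{Q(Q+1)}\Big)=\beta x\,\frac{Q^2(Q+q+1)}{2q(q+1)(Q+1)}-(g-1)\frac Q{q+1}.$$

For $1\le x\le3N$, both fractions on the right lie in $[1,1+9N/Q]$. For such $x$ and any $1\le g\le N$, the right-hand side is thus within $1/20$ of $\Gamma=\beta x-g+1$.

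At $x=d$ we have $\Gamma=(\beta-1)d+1$. In each other case we obtain $\Gamma\ge(\beta-1)(d+1)+1$:

- If $x\ne d$ divides $N$, then $g=x\ge d+1$.
- If $x\le3N$ does not divide $N$, then $g\le x/2$, and $(\beta-\frac12)x\ge2(\beta-1)b\ge(\beta-1)(d+1)$.
- If $x>3N$, replacing $g$ by $N$ and then $x$ by $3N$ can only lower (8), because $2/Q>N/r$. After this replacement $\Gamma=(3\beta-1)N+1$, and $d+1\le2N$.

The gap $\beta-1\ge1/4$ exceeds twice the error $1/20$. So $x=d$ is the only minimiser. □

**Theorem 5.** Consider rational data written in binary.

(i) Computing the optimal cost is #P-hard, even for instances with $\rho\le2M$. Under the Exponential Time Hypothesis, it cannot be done on these instances in time $2^{o(M)}$ times a polynomial in the input length.

(ii) If an optimal policy can be found in polynomial time for $M=3$, then NP = RP.

*Proof.* (i) Take a graph with vertices $1,\dots,n$, with $M\ge2$ edges and no isolated vertices. Put $C=n^24^n$, and let $X$ be the least multiple of $n!$ larger than $2^n(C+n)^n$. The numbers $b_v=1+(C+v)X$ are pairwise coprime, since a prime dividing $b_u$ and $b_v$ would divide $(u-v)X$, and hence $X$.

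Set $A=1$. For each edge $e=\{u,v\}$, create an item with $a_e=b_ub_v$ and $H_e=2M^2$. Then $\rho\le M(1+n/C)^4\le2M$. By Lemma 6, the optimal cost determines $J(a)$.

An integer $x$ is not an ordering moment exactly when $\{v:b_v\mid x\}$ is an independent set. The Chinese remainder theorem gives

$$(1-J(a))\prod_vb_v=\sum_{s=0}^nN_sX^{n-s},\qquad N_s=\sum_{\substack{I\text{ independent}\\|I|=s}}\ \prod_{v\notin I}(C+v)<X.$$

So the $N_s$ can be read off as digits in base $X$. Since $2^n((1+n/C)^n-1)<1$, the number of independent sets of size $s$ is $\lfloor N_s/C^{n-s}\rfloor$.

Counting independent sets is #P-hard [14]. Under the Exponential Time Hypothesis, the independence number of a graph with $M$ edges cannot be found in time $2^{o(M)}$ times a polynomial [6]. This proves (i).

(ii) We reduce from Subset Sum, with positive integers $s_1,\dots,s_n$ of total $\sigma$ and a target $1\le S\le\sigma$. We may assume that $\sigma$ is large. The encoding by products of primes is Shor's idea, presented in [11] under the Riemann hypothesis. We use instead Huxley's unconditional theorem [5]: for fixed $7/12<\theta\le1$, the interval $[x,x+x^\theta]$ contains $(1+o(1))x^\theta/\log x$ primes.

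Put $R=(8\sigma)^5$. By this theorem with $\theta=3/5$, random sampling and primality testing find primes

$$\pi_i\in\Big[R^3+s_iR^2,\ R^3+\Big(s_i+\frac1{4n}\Big)R^2\Big]$$

in polynomial time with high probability.

Let $I$ be a set of $c\ge1$ indices with sum $s(I)=\sum_{i\in I}s_i$, and put $z=\sum_{i\in I}(\pi_i/R^3-1)$. Then $s(I)\le Rz\le s(I)+1/4$ and $z^2\le1/(4R)$. The product of the numbers $\pi_i/R^3$ over $I$ lies between $1+z$ and $1+z+z^2$. Hence

$$R^{3c-1}(R+s(I))\le\prod_{i\in I}\pi_i<R^{3c-1}(R+s(I)+1).$$

These intervals are disjoint for different pairs $(c,s(I))$.

Put $N=\prod_i\pi_i$ and $b=R^{3c-1}(R+S)\le N$. A set of $c$ indices with sum $S$ exists exactly when $N$ has a divisor in $[b,b+R^{3c-1})$, which is contained in $[b,2b)$.

For each $c=1,\dots,n$, sample a prime $r$ as in Lemma 7 and solve that instance. Read $d$ from $k_3/k_1=1+1/(Q-d)$, and accept if $d$ is a divisor of $N$ in the required interval. A no-instance is never accepted. By Lemma 7, a yes-instance is accepted whenever the sampling succeeds. □

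## 4. Conclusions

For the JRP with minimum order quantities and no charge for empty orders, we have determined all limit points of $TC^{(c)}(T)$ as $T\to0$. An optimal periodic policy always exists, and its basic cycle time has an explicit lower bound with the best possible exponent. For rational data, building the policy one alignment at a time solves the problem exactly. The running time is polynomial when $M$ is fixed and $\rho$ is polynomially bounded, and by Theorem 5 neither restriction can simply be dropped under standard complexity assumptions.

These are worst-case guarantees. We have not optimised the constants or tested the algorithm numerically. The complexity for two items with unrestricted $\rho$ is not settled here.
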